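# Unbiased Learning for Steganography: Perfect Security over Unknown Markov Random Fields of Bounded Order and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steganographer who estimates real-valued channel parameters from samples makes errors, and a warden who knows the channel can eventually detect them. We show how to avoid this for binary Markov random fields of constant order and bounded width, with unknown graph and weights. In expected polynomial time, our learner outputs an accurate field of the same order whose expectation is *exactly* the target distribution. With a one-time key this gives a perfectly secure stegosystem. On memoryless channels it needs one training phase and then one sample per document. For long messages it embeds $\Omega(n)$ bits per $n$-bit document, and it reaches the entropy up to $o(n)$ if the interactions are weak or decay summably on a known grid. The system extends to $q$-bounded channels with $k$-term DNF support and log-polynomial weights, for constant $q$, $k$ and degree. For fields of order $t$, unbiased learning requires $n^{\Omega(t)}$ samples in the worst case.

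## 1 Introduction

A stegosystem hides messages in documents that look like ordinary traffic on a channel. It is *perfectly secure* if its documents have exactly the channel's distribution [6]. This can be achieved when the sender, Alice, can compute the channel's conditional probabilities [24]. Usually she has only examples. If nothing else is known about the channel, the number of examples she needs is exponential in the number of bits hidden per document [8].

Liśkiewicz, Reischuk and Wölfel [16] proposed that Alice should know a class containing the channel and learn the rest. Ernst, Liśkiewicz and Reischuk [9] carried out this program for uniform distributions on $k$-term DNF formulas. Their proper learner produces no false positives. As a result, its error affects the reliability of the stegosystem but not its security, even against a warden who knows the channel.

This argument depends on uniformity. Once Alice has found part of the support, she knows the conditional distribution on that part exactly. For $q$-bounded channels, whose nonzero probabilities may differ by a factor $q$, it is pointed out in [9] that the probabilities cannot be learned in general, and that the warden's knowledge then has to be limited. The difficulty persists for channels with few real parameters. Polynomially many samples determine them only to inverse polynomial accuracy, and a deviation of this size shows after polynomially many documents.

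We ask whether Alice can nevertheless have perfect security, a high rate and an efficient encoder. We study Markov random fields, a standard model for dependent data such as images.

**Unknown Channels: Known Results.** Fields of constant order and bounded width can be learned approximately in polynomial time [14,25]. These results do not remove the bias of the hypothesis.

Exact methods replace the data by other data with the same sufficient statistic. Ryabko and Ryabko did this for independent letters [22] and for Markov chains of known order [23], reaching the entropy rate. Dependent covers, such as the parts of an image, are named as an open problem in [22]. If whole documents are treated as letters, the method gives at most $\log\ell$ bits per document for $\ell$ documents. In statistics, Huang and Janson [12] resample discrete graphical models exactly when the graph is known, and Barber and Janson [2] treat general parametric models approximately. We know of no earlier efficient exact method with a linear rate for fields whose graph is unknown or dense. Learning the graph first does not suffice, since interactions too weak for Alice to find remain visible to the warden.

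**Our Contribution.** We replace the absence of false positives by the absence of *bias*: averaged over the learner's samples and coins, the hypothesis must equal the target. Theorem 1 gives an accurate, unbiased, proper learner with expected polynomial running time for fields of constant order and bounded width. It needs neither sparsity nor rapid mixing.

The learner builds a vector of Poisson counts whose means are exactly proportional to the unknown weights. When the features of a sample are added to these counts, the sample has a *known* distribution conditioned on the sum. Alice can embed into this distribution and subtract the features of her stegodocument. The remaining counts are again Poisson and are independent of everything she has sent, so they can be reused indefinitely.

Theorem 3 turns this into a perfectly secure stegosystem with a one-time key, whose decoder never sees the channel. Corollary 1 combines it with the learner of [9] and covers $q$-bounded $k$-term DNF channels whose log-probabilities have constant degree. Theorem 2 shows that bias is a real obstacle: some fields of order $t$ can be learned from $O(t\log n)$ samples, while making the bias negligible takes $n^{\Omega(t)}$. Table 1 compares the rates.

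**Table 1.** Bits per $n$-bit document in (expected) polynomial time, for long messages and a warden who knows the channel. $H$ is the entropy of a document. Order, width, $k$ and $q$ are constant. The last three rows have perfect security with a one-time key.

| Unknown channel | Rate |
|---|---|
| arbitrary | $O(\log n)$ [8] |
| uniform on a $k$-term DNF | $\Omega(H/\log n)$ [9] |
| Markov chain | $H-o(n)$ [23] |
| Markov random field | $\Omega(n)$ (Theorem 3) |
| field with weak or summably decaying interactions | $H-o(n)$ (Theorem 3) |
| $q$-bounded, log-polynomial on a $k$-term DNF | $H-o(n)$ (Corollary 1) |

Several ingredients have predecessors. Exchanging a conserved quantity with an auxiliary system is Creutz's demon algorithm [7]. Poisson auxiliary variables are used for known fields in [26], and conditioning on a noisy statistic underlies data fission [15]. Exact simulation from unknown coins is the subject of Bernoulli factories [13,18]. We also use the Poisson estimator [4], an estimating equation of the interaction screening type [25], and a branching representation of a nonlinear equation [17]. A related recursion around certified approximations appears in [20] for known models. Our approximations come from samples and cannot be certified, so their failures have to be cancelled exactly.

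## 2 Preliminaries

Let $\mathcal X=\{0,1\}^n$. We write $\log$ for the binary logarithm and $H$ for entropy. Fix a constant $t$. Let $\mathcal T$ be the family of sets $T\subseteq[n]$ with $1\le|T|\le t$, and let $d=|\mathcal T|\le n^t$. The *features* of $x$ are $\psi_T(x)=\prod_{i\in T}x_i$. A weight vector $w\in[0,\infty)^{\mathcal T}$ defines the *Markov random field of order $t$*

$$D_w(x)=\frac{w^{\psi(x)}}{\Xi(w)},\qquad w^{\psi(x)}=\prod_T w_T^{\psi_T(x)},$$

where $0^0=1$ and $\Xi(w)\ge1$ is the normalizing constant.

For an integer $q\ge2$, let $\mathcal M_{t,q}$ be the class of these fields that satisfy $D(x)\le qD(x')$ whenever $x$ and $x'$ differ in one bit. We say that they have *width* at most $\ln q$. Their weights are positive, and we put $\theta_T=\ln w_T$. The stronger notion of a *$q$-bounded* distribution [9] requires the same inequality for all pairs in the support.

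An algorithm with a sampling oracle is *fast* if, for every $\kappa\ge1$, with probability at least $1-2^{-\kappa}$ it halts in time polynomial in its size parameters and $\kappa$. The parameters always include $n$ and $q$. A fast algorithm has polynomial expected time. Stopping it at the deadline gives a strictly polynomial algorithm whose output distribution differs by at most $2^{-\kappa}$ in total variation. By a union bound, fast algorithms may call fast subroutines.

An *estimator for $\xi$ with bound $M$* is a fast procedure whose output $Z$ always satisfies $|Z|\le M$ and has $\mathbb EZ=\xi$. Different calls use fresh samples and coins.

Some estimators return real numbers. These are expressions formed by sums, products and truncations to intervals from explicitly computable numbers. They can be evaluated to $b$ bits in time polynomial in $b$ and the length of the computation. They affect the control flow only through comparisons with uniform random numbers, which we generate bit by bit. Thus everything below runs exactly on a Turing machine with fair coins.

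**Definition 1.** A learner for $\mathcal M_{t,q}$ is *proper* if it outputs the weights $\hat w$ of a field of order $t$. It is *unbiased* if $\mathbb E[D_{\hat w}(x)]=D(x)$ for every target $D$ and every $x$. It is *$(\varepsilon,\delta)$-accurate* if, with probability at least $1-\delta$, we have $e^{-\varepsilon}\le D_{\hat w}(x)/D(x)\le e^{\varepsilon}$ for all $x$.

Properness refers to the order. An accurate hypothesis also has width at most $\ln q+2\varepsilon$.

## 3 Learning Markov Random Fields without Bias

**Hypotheses from Poisson Counts.** Fix an integer $m\ge1$. A *reservoir* for $w$ is a vector $u$ of independent Poisson variables $u_T$ with means $mw_T$. Denote its distribution by $\Pi_w$.

**Lemma 1.** *Let $x\sim D_w$ and $u\sim\Pi_w$ be independent, and let $s=u+\psi(x)$. Conditioned on $s$, the document $x$ has distribution $D_{s/m}$. If $y$ is any random document with this conditional distribution, then $(y,\,s-\psi(y))$ has distribution $D_w\times\Pi_w$.*

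*Proof.* The Poisson probabilities $p_\lambda$ satisfy $p_\lambda(j-1)=(j/\lambda)p_\lambda(j)$ for all $j\ge0$. Since each feature is 0 or 1,

$$\Pr[x,s]=D_w(x)\,\Pi_w(s-\psi(x))=\frac{\Pi_w(s)}{\Xi(w)}\,(s/m)^{\psi(x)}.$$

This proves the first claim. For the second, $(y,s)$ has the same distribution as $(x,s)$. Hence $(y,s-\psi(y))$ has the same distribution as $(x,u)$. □

Put $R=d^3n(2q)^{2t}q^{2^t}$. The learner is as follows. Its coins are constructed in the correctness proof.

> **Input:** $0<\varepsilon,\delta\le1$; sampling oracle for $D_w\in\mathcal M_{t,q}$
> **Output:** weights $\hat w$
>
> 1. Choose an integer $m$ between $200$ and $400$ times $R(d/\varepsilon)^2\ln(2d/\delta)$.
> 2. For each $T$, draw a Poisson number with mean $2Rm$. Toss that many coins with heads probability $w_T/(2R)$, and let $u_T$ be the number of heads.
> 3. Draw a fresh sample $x$ and return $\hat w=(u+\psi(x))/m$.

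**Algorithm 1.** Learn-Unbiased

**Theorem 1.** *For constant $t$, Algorithm 1 is a proper, unbiased and $(\varepsilon,\delta)$-accurate learner for $\mathcal M_{t,q}$. It is fast with respect to $(n,q,1/\varepsilon,\log(1/\delta))$.*

**Correctness Proof.** We first obtain ordinary approximations of the weights. Draw $x\sim D_w$, flip a uniformly chosen bit to get $x'$, and put $V=\psi(x)-\psi(x')\in\{-1,0,1\}^{\mathcal T}$. Then $|\langle\theta,V\rangle|\le\ln q$. Exchanging $x$ and $x'$ shows that

$$\Pr[V=v]=e^{\langle\theta,v\rangle}\Pr[V=-v].\tag{1}$$

Pairing $v$ with $-v$ therefore gives

$$\mathbb E\big[e^{-\langle\theta,V\rangle/2}\,V\big]=0.\tag{2}$$

Define the matrix $J=\frac12\mathbb E[e^{-\langle\theta,V\rangle/2}VV^\top]$.

**Lemma 2.** *We have $1/R\le w_T\le R$ for all $T$, $\mathbb E[VV^\top]\succeq I/R$, and $J\succeq I/(2qR)$.*

*Proof.* By Möbius inversion, $\theta_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\ln D_w(1_S)$. This is a sum of $2^{|T|-1}$ differences between neighboring points, so $|\theta_T|\le 2^t\ln q$.

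For a vector $a$, let $g(x)=\langle a,\psi(x)\rangle$ and $\eta^2=\mathbb E\langle a,V\rangle^2$. Then $\eta^2=\frac1n\sum_i\mathbb E(\partial_ig)^2$, so $\mathbb E|\partial_ig|\le\sqrt n\,\eta$ for every $i$. Let $i\in S\in\mathcal T$. The mixed derivative $\partial_Sg(x)$ is a signed sum of $2^{|S|-1}$ values $\partial_ig(x\oplus z)$, where $z$ is supported in $S\setminus\{i\}$. Since $D_w(x)\le q^tD_w(x\oplus z)$, we get $\mathbb E|\partial_Sg|\le(2q)^t\sqrt n\,\eta$. Taylor's formula for multilinear polynomials gives, for every $x$,

$$a_T=\partial_Tg(0)=\sum_{T\subseteq S\in\mathcal T}\partial_Sg(x)\prod_{i\in S\setminus T}(-x_i).$$

Taking expectations, $|a_T|\le d(2q)^t\sqrt n\,\eta$, and hence $\|a\|_2^2\le R\eta^2$. The bound on $J$ follows from $e^{-\langle\theta,V\rangle/2}\ge1/q$. □

**Lemma 3.** *In time polynomial in $(n,q,1/\sigma)$ one can compute a rational vector $p$ and a rational matrix $A$ that, with probability at least $7/8$, are within $\sigma$ of $\theta$ and $J$ in every entry. Moreover, $|p_T|\le1+\ln R$ always holds.*

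*Proof.* We use pseudolikelihood [3]. The function $\mathcal L(p)=\mathbb E\ln(1+e^{-\langle p,V\rangle})$ is convex, and its gradient vanishes at $\theta$ by (1). For $\|p-\theta\|_2\le1/d$, its Hessian is at least $I/(12qR)$ by Lemma 2. Hence, for all $p$,

$$\mathcal L(p)-\mathcal L(\theta)\ge\frac{\min\{\|p-\theta\|_2,\,1/d\}^2}{24qR}.$$

One sample gives an unbiased gradient of norm at most $\sqrt d$. Averaged projected stochastic gradient descent on the box $\|p\|_\infty\le\lceil\ln R\rceil$ has expected excess loss $O(d\ln R/\sqrt N)$ after $N$ steps [19]. By Markov's inequality, any inverse polynomial accuracy is reached in polynomial time with probability $15/16$. For $A$, round the empirical mean of $\frac12e^{-\langle p,V\rangle/2}VV^\top$ over fresh samples, and apply Hoeffding's inequality. □

We have to remove both the error and the failure probability of Lemma 3. The next three lemmas provide the tools.

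Let $f_0$ be the odd, $2\pi$-periodic function that interpolates linearly between $f_0(0)=0$, $f_0(1)=f_0(2)=1$ and $f_0(\pi)=0$. Let $U$ be a sum of independent uniform variables, $2^k$ of them on $[-4^{-k}/8,\,4^{-k}/8]$ for each $k\ge1$. Put $f(x)=\mathbb Ef_0(x+U)$. Since $U$ is symmetric and $|U|\le1/8$, the function $f$ is odd and

$$|f|\le1,\qquad f(x)=x\ \text{ on }[-\tfrac12,\tfrac12],\qquad f(x)=1\ \text{ on }[\tfrac54,\tfrac74].\tag{3}$$

The Fourier coefficient $c_j$ of $f$ is that of $f_0$ multiplied by $\prod_{k\ge1}\operatorname{sinc}(j4^{-k}/8)^{2^k}$, where $\operatorname{sinc}x=(\sin x)/x$. The product converges geometrically, so $c_j$ is efficiently computable. For $|j|\ge64$, choose $k$ with $2\le|j|4^{-k}/8<8$. The $k$-th factor is then at most $2^{-\sqrt{|j|}/8}$. Thus $|c_j|\le2\cdot2^{-\sqrt{|j|}/8}$ for all $j$.

**Lemma 4.** *There is an absolute constant $C$ with the following property. Given an estimator for $\xi$ with bound 1 and a rational $\omega\ge1$, one obtains an estimator for $f(\omega\xi)$ with bound $C$ that is fast with respect to $\omega$.*

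*Proof.* Draw $j\in\mathbb Z$ with probability $\pi_j$ proportional to $2^{-\sqrt{|j|}/8}$. Put $\alpha=j\omega$, $\Lambda=1+\alpha^2$ and $z=(1+\alpha^2/\Lambda^2)^{1/2}$. Draw a Poisson number $N$ with mean $\Lambda z$, and estimates $Z_1,\dots,Z_N$ of $\xi$. Let

$$Y=e^{\Lambda(z-1)}\prod_{k=1}^N\frac{1+\mathrm i\alpha Z_k/\Lambda}{z}.$$

Each factor of the product has modulus at most 1, and $\Lambda(z-1)\le1/2$. Hence $|Y|\le\sqrt e$. The Poisson generating function gives

$$\mathbb E[Y\mid j]=\exp\big(\Lambda(z-1)+\Lambda+\mathrm i\alpha\xi-\Lambda z\big)=e^{\mathrm ij\omega\xi}.$$

Return the real part of $c_jY/\pi_j$. It is bounded by a constant and has mean $f(\omega\xi)$. With probability $1-2^{-\kappa}$ we have $|j|=O(\kappa^2)$ and $N=O(\omega^2\kappa^4)$. □

**Lemma 5.** *Suppose we are given an estimator for $\xi$ with bound $M$, a rational interval $\mathcal I\subseteq[-M,M]$ and $\sigma>0$. There is a procedure, fast with respect to $M/\sigma$, whose output always lies within $\sigma$ of $\mathcal I$. If $\xi\in\mathcal I$, its mean is $\xi$.*

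*Proof.* Let $k=\lceil2CM/\sigma\rceil$. Let $\bar Z$ be the average of $k^2$ estimates, and let $Y$ be the point of $\mathcal I$ nearest to $\bar Z$. Then $(\bar Z-Y)/(2M)$ is an estimator with bound 1 for some number $\beta$. Return $Y+(2M/k)F$, where $F$ estimates $f(k\beta)$ by Lemma 4. This lies within $\sigma$ of $\mathcal I$.

If $\xi\in\mathcal I$, then $\mathbb E|\bar Z-Y|\le\mathbb E|\bar Z-\xi|\le M/k$, so $|k\beta|\le1/2$. By (3), the output has mean $\mathbb EY+2M\beta=\xi$. □

The running time and the range in Lemma 5 do not depend on the promise $\xi\in\mathcal I$. We may therefore apply it after a learner has failed. The next lemma gives such runs weight exactly zero.

**Lemma 6.** *Suppose a polynomial-time learner outputs a rational vector $\hat\tau$ with $\|\hat\tau-\tau\|_\infty\le\sigma/4$ with probability at least $7/8$. Suppose a procedure $\mathcal A(\hat\tau)$ is fast and bounded by $M$, uniformly over all possible $\hat\tau$, and has mean $\xi$ whenever $\|\hat\tau-\tau\|_\infty\le\sigma$. Then $\xi$ has an estimator with bound $O(M)$.*

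*Proof.* Let $a(\hat\tau)$ be the probability that an independent run of the learner lands within $\sigma/2$ of $\hat\tau$. One such run gives a $\pm1$ estimate of $2a(\hat\tau)-1$. By Lemma 4, for given $\hat\tau$ we can estimate

$$h(\hat\tau)=\tfrac12+\tfrac12f\big(\tfrac74(2a(\hat\tau)-1)\big)\in[0,1]$$

with a constant bound. If $\|\hat\tau-\tau\|_\infty\le\sigma/4$, then $a(\hat\tau)\ge7/8$, and $h(\hat\tau)=1$ by (3). If $\|\hat\tau-\tau\|_\infty>\sigma$, then $a(\hat\tau)\le1/8$ and $h(\hat\tau)=0$.

Put $c=\mathbb Eh(\hat\tau)\in[7/8,1]$. Draw $\hat\tau$, and multiply an estimate of $h(\hat\tau)$ by an independent output of $\mathcal A(\hat\tau)$. This estimates $c\xi$ with bound $O(M)$.

It remains to divide by $c$. Drawing $\hat\tau$ and estimating $1-h(\hat\tau)$ estimates $1-c\in[0,1/8]$. By Lemma 5 we get estimates $Y_i$ of $1-c$ with bound $1/2$. Draw $r\ge0$ with probability $2^{-r-1}$. Then $2^{r+1}Y_1\cdots Y_r$ has bound 2 and mean $\sum_r(1-c)^r=1/c$. Multiply independent estimates of $c\xi$ and $1/c$. □

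**Lemma 7.** *Every weight $w_T$ has an estimator with bound $O(R)$.*

*Proof.* We apply Lemma 6 to $\tau=(\theta,J)$ and the learner of Lemma 3. Given $(p,A)$, put

$$W=e^{-\langle p,V\rangle/2}A^{-1}V,\qquad b=\mathbb EW,\qquad Q=I-\tfrac12\mathbb E[WV^\top].$$

At $(p,A)=(\theta,J)$ we have $b=0$ by (2), and $Q=0$. By Lemma 2, $A^{-1}$ exists and has norm at most $4qR$ whenever $A$ is entrywise within $1/(4dqR)$ of $J$. So $W$ and its derivatives with respect to $(p,A)$ are polynomially bounded near $(\theta,J)$. Hence there is an integer $K=R^{O(1)}$, $K\ge2$, with the following property: if $(p,A)$ is within $\sigma\le1/K$ of $(\theta,J)$, then $\|W\|_\infty\le K$ always, and all entries of $b$ and $Q$ are at most $K\sigma$ in absolute value.

Set $\rho=1/(8Kd^2)$ and $\sigma=\rho/(4K)$. Call $(p,A)$ *close* if it is within $\sigma$ of $(\theta,J)$. For arbitrary $(p,A)$ we truncate the entries of $W$ to $[-K,K]$, and we set $W=0$ if $A$ is singular. This changes nothing for close pairs. Lemma 5, with the interval $[-\rho/4,\rho/4]$, provides $\hat b$ and $\hat Q$ whose entries are always at most $\rho/2$ in absolute value. For close pairs their means are $b$ and $Q$.

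Define a random vector $Z$ recursively. Draw $r\ge0$ with $\Pr[r=0]=2/3$ and $\Pr[r=j]=4^{-j}$ for $j\ge1$. Generate independent copies $Z_1,\dots,Z_r$. With fresh $\hat b$, $\hat Q$ and $(V,W)$, return $Z=\hat b+4^rY_r$, where

$$Y_0=0,\qquad Y_1=\hat QZ_1,\qquad Y_r=\frac{W}{r!}\prod_{i=1}^r\big(-\tfrac12\langle Z_i,V\rangle\big)\quad(r\ge2).$$

*Time.* The recursion tree is a branching process with mean offspring $4/9$ and a geometric offspring tail. Its size has an exponential tail, so the procedure is fast for every $(p,A)$.

*Range.* We show $\|Z\|_\infty\le\rho$ by induction from the leaves. If the children satisfy this bound, then $4\|Y_1\|_\infty\le2d\rho^2\le\rho/4$. For $r\ge2$,

$$4^r\|Y_r\|_\infty\le K(2d\rho)^r/r!\le2Kd^2\rho^2=\rho/4.$$

Together with $\|\hat b\|_\infty\le\rho/2$, this proves the bound for every $(p,A)$.

*Mean.* Let $(p,A)$ be close, and consider

$$G(z)=z+\mathbb E\big[We^{-\langle z,V\rangle/2}\big]=b+Qz+\sum_{r\ge2}\frac{\mathbb E\big[W(-\langle z,V\rangle/2)^r\big]}{r!}.$$

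Independence of the children gives $\mathbb EZ=G(\mathbb EZ)$. By (2), $\theta-p$ is also a fixed point of $G$. Both points lie in the cube $\|z\|_\infty\le\rho$. On this cube the Jacobian of $G$ is

$$Q-\tfrac12\mathbb E\big[WV^\top(e^{-\langle z,V\rangle/2}-1)\big].$$

Its absolute row sums are at most $d\rho/4+Kd^2\rho/2<1$. So $G$ has at most one fixed point in the cube, and $\mathbb EZ=\theta-p$.

Finally, let $\mathcal A(p,A)$ draw $r\ge0$ with probability $2^{-r-1}$, generate $r$ copies of $Z$, and return $2^{r+1}e^{p_T}\prod_{i\le r}(Z_i)_T/r!$. This is always bounded by $6R$. For close pairs its mean is $e^{p_T}e^{\theta_T-p_T}=w_T$. Lemma 6 completes the proof. □

*Proof of Theorem 1.* Apply Lemma 5 to the estimator of Lemma 7, with the interval $[1/R,R]$ and $\sigma=1/R$. The output $Y$ lies in $[0,2R]$ and has mean $w_T$. Showing heads with probability $Y/(2R)$ realizes the coin of step 2. By Poisson thinning, $u\sim\Pi_w$. All steps are fast.

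By Lemma 1, $D_{\hat w}$ is the conditional distribution of the last sample given $s$. Its expectation is therefore $D_w$.

Call $u$ *$\varepsilon$-good* if, for every $T$, both $u_T/m$ and $(u_T+1)/m$ are within a factor $e^{\pm\varepsilon/(2d)}$ of $w_T$. This holds if $|u_T-mw_T|\le\varepsilon mw_T/(8d)$ for all $T$. By the Chernoff bound and $w_T\ge1/R$, that event has probability at least $1-\delta$. For a good reservoir, whatever sample is added, $\hat w^{\psi(y)}$ is within $e^{\pm\varepsilon/2}$ of $w^{\psi(y)}$ for all $y$. Hence all probabilities, and all conditional probabilities, of $D_{\hat w}$ are within $e^{\pm\varepsilon}$ of those of $D_w$. □

**A Negative Result.** For constant $q$, $\varepsilon$ and $\delta$, stopping Algorithm 1 after $n^{O(t)}$ samples leaves a bias of at most $2^{-n}$. The exponent must grow linearly with $t$, even if running time is ignored.

**Theorem 2.** *Fix an odd $t\ge41$. Suppose an algorithm draws $N\le n^{t/20}$ samples and outputs a document $y$. Suppose that, for every 2-bounded field $D$ of order $t$, the distribution of $y$ is within $n^{-2t}$ of $D$ in total variation. Then, on uniform samples, $y$ is a sample or the complement of a sample with probability $1-O(1/n)$.*

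*Proof.* Let $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$ and $\gamma=n^{-t}$. For $T\in\mathcal T$, the distribution $2^{-n}(1+\gamma\chi_T)$ is a 2-bounded field of order $t$, and $\chi_T$ has mean $\gamma$ under it. Relative to uniform samples $x^1,\dots,x^N$, its likelihood ratio differs from $1+\gamma\sum_i\chi_T(x^i)$ by at most $(\gamma N)^2$. Compare the means of $\chi_T(y)$ under the two distributions. This shows that, for uniform samples,

$$\mathbb E\Big[\chi_T(y)\sum_i\chi_T(x^i)\Big]\ge1-4n^{-2t}/\gamma-\gamma N^2=1-O(n^{-2}).$$

Choose $t$ independent uniform indices, and let $T$ consist of those that occur an odd number of times. Since $t$ is odd, $T\in\mathcal T$. The average of $\chi_T(x)\chi_T(y)$ is $\rho(x,y)^t$, where $\rho(x,y)=1-2\operatorname{dist}(x,y)/n$. Thus $S=\sum_i|\rho(x^i,y)|^t$ satisfies

$$\mathbb ES\ge1-O(n^{-2}).\tag{4}$$

Except with probability $\exp(-n^{\Omega(1)})$, all pairs of samples have $|\rho|\le n^{-2/5}$. Assume this, and let $k=\lfloor n^{1/5}\rfloor$. Sort the numbers $\rho(x^i,y)^2$ as $z_1\ge z_2\ge\cdots$. The normalized Gram matrix of at most $k$ samples, viewed as $\pm1$ vectors, has norm at most $1+n^{-1/5}$. Therefore $\sum_{i\le k}z_i\le1+n^{-1/5}$. The terms with $i>k$ contribute at most $N(2/k)^{t/2}=O(n^{-2})$ to $S$.

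If $z_1\le1/2$, the first $k$ terms contribute at most $2\cdot2^{-(t-2)/2}\le1/2$. Otherwise they contribute at most

$$h(z_1)=z_1^{t/2}+(1-z_1+n^{-1/5})^{t/2}.$$

The function $h$ is convex. For large $n$ we have $h(1/2)\le1/2$, $h((1-2/n)^2)\le1-2/n+O(n^{-2})$ and $h(1)=1+O(n^{-2})$.

Let $E$ be the event that $y$ is neither a sample nor the complement of one. On $E$ we have $z_1\le(1-2/n)^2$. Since $S\le N$ always holds, we obtain $\mathbb ES\le1-(2/n)\Pr[E]+O(n^{-2})$. By (4), $\Pr[E]=O(1/n)$. □

A document drawn from an accurate hypothesis for the uniform distribution is almost never a sample or the complement of one. Thus no learner limited to $n^{t/20}$ samples is both accurate and nearly unbiased. In contrast, the distributions $2^{-n}(1+\gamma\chi_T)$ with $0\le\gamma\le1/3$ can be learned to accuracy $\varepsilon$ from $O(t\varepsilon^{-2}\log n)$ samples, by estimating all parities of size at most $t$.

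## 4 Unbiased Hypotheses for Steganography

We use the framework of [11,9]. A *channel* assigns a distribution on $\mathcal X$ to every history of earlier documents. It is *memoryless* if this is always the same distribution $D$. The encoder receives a key, a message $\mu$ and a sampling oracle, and it outputs $\ell$ documents. The decoder receives these documents, the key and $|\mu|$. The *unreliability* is the maximum, over messages, of the probability of a decoding error.

The warden may know the channel and may choose messages adaptively. The system is *perfectly secure* if the warden's view has the same distribution as when the documents come from the channel. We use a *one-time key*: each document consumes $O(n)$ fresh uniform key bits, and both parties keep track of their position in the key. Replacing the key by the output of a pseudorandom generator gives computational security with a short key.

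**Embedding into One Block.** The decoder does not know how much entropy a part of a document has. We therefore interpret blocks as commands for a stack. The encoder simulates the decoder and erases its mistakes, as in feedback coding [1].

Let blocks have $L\ge2$ bits, padding shorter ones with zeros, and put $a=\lceil2\log(L+1)\rceil$. The key for a block consists of a uniform Toeplitz matrix $F\in\mathbb F_2^{(a+L)\times L}$ and a uniform $g\in\mathbb F_2^{a+L}$. On block value $v$, the decoder reads the first $a$ bits of $Fv+g$ as an integer $c$.

- If $c=0$, it removes the top entry of the stack, if there is one.
- If $1\le c\le L$, it pushes the next $c$ bits as one entry.
- Otherwise it does nothing.

At the end, it outputs the first $|\mu|$ bits of the stack, read from the bottom.

An entry is *right* if the stack up to and including it is a prefix of $\mu00\cdots$, and *wrong* otherwise. Let $\Phi$ be the total length of the right entries minus $L$ times the number of wrong ones. Each block changes $\Phi$ by at most $L$. Decoding succeeds if $\Phi\ge|\mu|$ at the end.

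For a distribution $P$ on block values, the *level* of $v$ is $\min\{L,\lfloor\log(1/P(v))\rfloor\}$. Let $\pi_i$ be the probability of level $i$, and let $P_i$ be $P$ conditioned on that level.

> **Input:** rational distribution $P$; key $(F,g)$; message; current stack
> **Output:** block value $v$
>
> 1. Draw $i$ with probability $\pi_i$ and put $c=i-3a$. If $c\le0$, return $v\sim P_i$.
> 2. If the stack has a wrong entry, put $\omega=0^a$. Otherwise let $\omega$ be $c$ written with $a$ bits, followed by the next $c$ bits of $\mu00\cdots$.
> 3. Let $h(v)$ and $g'$ be the first $|\omega|$ bits of $Fv$ and $g$. Compute the distribution $\nu$ of $h(v)$ for $v\sim P_i$.
> 4. Put $z=\omega+g'$. Keep $z$ with probability $\min\{1,2^{|\omega|}\nu(z)\}$. Otherwise redraw it with probabilities proportional to $\max\{0,\nu(z)-2^{-|\omega|}\}$.
> 5. Return $v\sim P_i$ conditioned on $h(v)=z$.

**Algorithm 2.** Embed

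**Lemma 8.** *For every $P$, message and stack, Algorithm 2 with a fresh key returns a value with distribution exactly $P$. The expected increase of $\Phi$ is at least $H(P)-3a-7$.*

*Proof.* Given $i$ and $F$, the initial $z$ is uniform. Step 4 is the maximal coupling of the uniform distribution with $\nu$. So the final $z$ has distribution $\nu$, and $v\sim P_i$. This proves the first claim.

Say that the block *fails* if $z$ is redrawn, or if $c\le0$ and the decoder reads a command. Given $c\le0$, the failure probability is $(L+1)2^{-a}$. If $c\ge1$, then $|\omega|\le i-2a$ and $\max_vP_i(v)\le2^{-i}/\pi_i$. By the leftover hash lemma [10], a universal hash to $j$ bits of a source with maximum probability $\beta$ has expected distance at most $\frac12\sqrt{2^j\beta}$ from uniform. So the failure probability at level $i$ is at most $2^{-a}/\sqrt{\pi_i}$. Altogether it is at most $2(L+1)2^{-a}\le2/(L+1)$.

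Without a failure, $\Phi$ grows by at least $\max\{c,0\}$. A failure loses at most $2L$ compared with this. Finally, $\Pr[\log(1/P(v))>L+y]\le2^{-y}$ for $y\ge0$. Hence the cap at $L$ costs less than 2 in expectation, rounding costs at most 1, and $\mathbb Ei\ge H(P)-3$. □

**The Stegosystem.** Let $2\le L\le\log n$, and let $\mathcal B$ be a public partition of $[n]$ into at most $2n/L$ blocks of size at most $L$.

**Definition 2.** For $X\sim D$, put $H_{\mathcal B}(D)=\sum_{B\in\mathcal B}H(X_B\mid X_{[n]\setminus B})$. A field has *weak interactions* if $\sum_{T\ni i}(|T|-1)|\theta_T|\le3$ for every $i$.

> **Training:** create a reservoir $u$ by steps 1 and 2 of Algorithm 1, with $\varepsilon=1/(3n^2)$ and $\delta=2^{-\kappa}$.
>
> **For each document:**
>
> 1. Draw a sample $x$. Put $s=u+\psi(x)$ and $y=x$.
> 2. For each $B\in\mathcal B$ in turn, let $P_B$ be the conditional distribution of block $B$ under $D_{s/m}$, given the other bits of $y$. Replace $y_B$ by Embed$(P_B)$ and update the stack.
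> 3. Put $u=s-\psi(y)$ and send $y$.

**Algorithm 3.** Encode

**Theorem 3.** *Let $t$ be constant. With a one-time key, Algorithm 3 has the following properties on every memoryless channel $D\in\mathcal M_{t,q}$.*

*(a) It is perfectly secure for any number of documents.*

*(b) The training and the encoding of each document are fast with respect to $(n,q,\kappa)$. After training, each document uses one sample. The decoder runs in polynomial time without access to the channel.*

*(c) For every $\gamma>0$, messages of length at most*

$$\ell\,\Big(H_{\mathcal B}(D)-O\Big(\frac{n\log L}{L}\Big)-\gamma n\Big)$$

*are sent in $\ell$ documents with unreliability at most $\ell2^{-\kappa}+e^{-\gamma^2\ell/8}$.*

*For fields with weak interactions, a variant satisfies (a)–(c) with $L=\lfloor\log n\rfloor$ and with $H(D)$ in place of $H_{\mathcal B}(D)$.*

*Proof.* (a) We maintain the invariant that $u\sim\Pi_w$ and that $u$ is independent of the warden's view. It holds after training. By Lemma 1, $x\sim D_{s/m}$ given $s$ and the view.

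Condition on everything that happened before a call of Embed, including all earlier keys. By Lemma 8, the call returns a value with distribution $P_B$. Thus step 2 applies a transition kernel that depends only on $s$. It resamples blocks from their conditional distributions, so it preserves $D_{s/m}$. By Lemma 1 again, $y$ and the new reservoir have distribution $D\times\Pi_w$, independently of the earlier view. This proves (a) and restores the invariant.

(b) The document $y$ stays in the support of $D_{s/m}$. Each $P_B$ is a rational table with at most $2^L\le n$ entries, and computing it does not require $\Xi(s/m)$. Training is fast by Theorem 1.

(c) Condition on the past at the start of a document, and suppose that $u$ is $\varepsilon$-good. The sample $x$ is fresh, and every $P_B$ is within $e^{\pm\varepsilon}$ of the corresponding conditional distribution $D_B$ of $D$. If $v_B$ is the value chosen for $B$, then

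$$\mathbb E\sum_BH(P_B)=\mathbb E\sum_B\log\frac1{P_B(v_B)}\ge\mathbb E\sum_B\log\frac1{D_B(v_B)}-2\varepsilon n.$$

The last sum is nonnegative. If the blocks were drawn from the $D_B$, its expectation would be $H_{\mathcal B}(D)\le n$. Each sequence of choices has at least $e^{-\varepsilon n}$ times the probability it would have in that case. Hence $\mathbb E\sum_BH(P_B)\ge H_{\mathcal B}(D)-1$. By Lemma 8, the document increases $\Phi$ by at least $H_{\mathcal B}(D)-O(n\log L/L)$ in expectation.

Each of the $\ell$ reservoirs has distribution $\Pi_w$, so all are good except with probability $\ell2^{-\kappa}$. A document changes $\Phi$ by an amount in $[-2n,2n]$. By the Azuma–Hoeffding inequality, the total change falls short of the sum of the conditional expectations by more than $\gamma n\ell$ with probability at most $e^{-\gamma^2\ell/8}$. This proves (c).

*Weak interactions.* We change step 2. Write $\hat D=D_{s/m}$ and $\hat\theta=\ln(s/m)$. Suppose first that $u$ is good. Then $\sum_{T\ni j}(|T|-1)|\hat\theta_T|\le7/2$ for every $j$. Flipping bit $j$ changes the conditional probability of bit $i$ by at most $\frac14\sum_{T\ni i,j}|\hat\theta_T|$, and these numbers sum to at most $7/8$ over $i\ne j$. By path coupling [5], single-bit Gibbs sampling comes within distance $\eta$ of $\hat D$ in $O(n\log(n/\eta))$ steps, also when any set of bits is fixed.

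Every conditional probability of a bit is at least $1/(2q+2)$. By simulation, we can therefore estimate the distribution of the next bit after any prefix within a factor $e^{\pm\varepsilon/n}$, with failure probability $2^{-n}/n$, in polynomial time. Draw one random seed per document and use it for all prefixes. Keep the estimates rational and strictly between 0 and 1, whether or not $u$ is good. They define a distribution $P$ on $\mathcal X$ whose successive conditional probabilities can be computed exactly. For good $u$, with probability at least $1-1/n$ over the seed, $P$ is pointwise within $e^{\pm\varepsilon}$ of $\hat D$.

Take consecutive intervals as blocks, and generate $y'\sim P$ from left to right with Embed. Put $y=y'$ with probability

$$\min\Big\{1,\ \frac{\hat D(y')P(x)}{\hat D(x)P(y')}\Big\},$$

and $y=x$ otherwise. Update the stack according to $y$. This Metropolis–Hastings step preserves $\hat D$ for every $s$ and every seed, so (a) and (b) follow as before.

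For good $u$ and a good seed, the expected entropies of the blocks sum to $H(P)\ge e^{-2\varepsilon}H(D)-4\varepsilon$, and the rejection probability is at most $2\varepsilon$. Rejections and bad seeds together lower the expected increase of $\Phi$ by $O(n\varepsilon+1)=O(1)$. The rest of the proof of (c) is unchanged. □

**Rates and Optimality.** Given all other bits, each value of a bit has probability at most $q/(q+1)$. Hence $H_{\mathcal B}(D)\ge n\log(1+1/q)$. For constant $q$ and $L=\lfloor\log n\rfloor$, the rate is therefore $\Omega(n)$ on every field in the class.

Let $\Delta_B$ be the sum of $|\theta_T|$ over the sets $T$ that meet both $B$ and its complement. Every conditional distribution of $X_B$ given the other bits is within $e^{\pm\Delta_B}$ of the field formed by the weights inside $B$. So $I(X_B;X_{[n]\setminus B})\le2\Delta_B$, and

$$H(D)\le\sum_BH(X_B)\le H_{\mathcal B}(D)+2\sum_B\Delta_B.$$

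Consider pairwise fields on a known cubic grid of fixed dimension, where $|\theta_{\{i,j\}}|$ is bounded by a fixed summable function of $i-j$. Cubical blocks of volume $\Theta(\log n)$ give $\sum_B\Delta_B=o(n)$. The rate is then $H(D)-o(n)$, also at low temperature and with all pairs interacting.

By Fano's inequality, no perfectly secure system with vanishing unreliability has asymptotic rate above $H(D)$. One sample per document is also necessary. Indeed, take $D\ne D'$ in the class. The chain rule and data processing for relative entropy give $\ell\,\mathrm{KL}(D\|D')\le\mathbb E_D[\text{number of samples}]\cdot\mathrm{KL}(D\|D')$.

Theorem 2 shows that training cannot be avoided. Suppose an encoder for one document satisfies its assumptions. For a fixed key and fixed uniform samples, the samples and their complements decode to at most $2N$ messages. For large $n$, unreliability at most $1/2$ therefore allows at most $\log N+3$ message bits.

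**Histories and DNF Supports.** If the distribution depends on the history but always lies in $\mathcal M_{t,q}$, Alice creates a new reservoir for every document. The proofs of (a) and (c) remain valid, with the infimum of the entropy term over all histories. We can also allow the unknown supports of [9].

**Corollary 1.** *Fix $k$, $t$ and $q$. Consider memoryless $q$-bounded channels $D$ whose support is given by an unknown $k$-term DNF formula, and for which $\ln D$ agrees on the support with an unknown real polynomial of degree at most $t$. With a one-time key, there is a perfectly secure stegosystem for these channels that runs in expected polynomial time and uses one sample per document after training. It satisfies Theorem 3(c) with $L=\lfloor\log n\rfloor$ and with $H(D)$ in place of $H_{\mathcal B}(D)$.*

*Proof.* By [9, Theorem 1], a polynomial-time learner outputs a $k$-term DNF formula whose satisfying set always lies inside the support, and has mass at least $1-1/n$ with probability at least $1/2$. Repeat it and keep the formula that covers the most fresh samples. Its mass is $1-O(1/n)$, except with probability $2^{-\kappa-2}$.

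Split the satisfying set into $N\le kn^k$ disjoint subcubes. Estimate their masses within $1/(nN)$, with total failure probability $2^{-\kappa-n-2}$. Keep those whose estimate is at least $2/(nN)$. Barring failure, they cover mass $1-O(1/n)$.

Conditioned on any of the subcubes, $D$ belongs to $\mathcal M_{t,q}$ on the free variables. Create an independent reservoir for each kept subcube, with $\delta=2^{-\kappa-1}/N$, using rejection sampling. If the estimates are correct, each kept subcube has mass at least $1/(nN)$. In every case it has mass at least $2^{-n}/q$. So the expected time is polynomial.

If the sample $x$ lies in a kept subcube, apply Algorithm 3 inside that subcube with its reservoir. Otherwise send $x$, which amounts to running Embed on point masses. Conditioning on the subcube of $x$, the proof of Theorem 3(a) shows that the output has distribution $D$ and is independent of all updated reservoirs.

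Within a subcube, the conditional entropy of a block is at least its number of free bits minus $\log q$. Let $Y$ be the dimension of the kept subcube containing $x$, or 0 if there is none. Then $H(D)\le\log(N+1)+\mathbb EY+O(1)$. Hence a document increases $\Phi$ by at least $H(D)-O(n\log L/L)$ in expectation, and the proof of (c) applies. □

## 5 Conclusions

For Markov random fields of constant order and bounded width, approximate knowledge of the channel suffices for perfect security with a one-time key, in expected polynomial time. As in the uniform setting of [9], the learning error affects only reliability. The property that makes this possible is unbiasedness, and Theorem 2 shows that it can cost far more samples than accuracy.

For strong interactions on an arbitrary graph, we obtain a linear rate but not the full entropy. Computational limits on generating new samples of Ising models [21] may be relevant to this gap. It also remains open which channels with hidden variables admit efficient unbiased learners. Lemma 1 does not apply to them directly, because their features cannot be read from a document.
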